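\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Hardness Proof for Optimal Common Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a principal who offers one contract to many agents with observable actions and different costs. Xiao, Wang, Chen, Tang and Yang proved that deciding whether the principal can reach a given payoff is strongly NP-complete. We give a short proof of this theorem by a reduction from Dominating Set, in which every nonzero action has reward $2$ and every cost is $0$, $1$ or $2$. The construction adapts known reductions for pricing and for hidden-action contracts. The simplification is that a dominating set can be read off any contract as it stands, so the reduction needs no rounding or exchange argument. We also give a short proof that, when the costs obey increasing differences and the $n$ agents and $m$ actions are sorted accordingly, an optimal contract can be found in $O(nm)$ time.
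\end{abstract}

\section{Introduction}
Contract theory asks how a principal should pay self-interested agents who work for him. An action brings a reward to the principal and a cost to the agent who takes it. A contract specifies payments, and each agent responds with the action that suits her best.

Often one contract has to serve many agents. A delivery company, for instance, posts a single list of fees for all its couriers. A fee high enough to attract a slow courier to a route overpays a fast one, who would have done the job for less. The company must therefore decide on which routes to accept this loss.

Xiao et al.\ \cite{xiao} formalized this as the Multiple Agents Contract Problem. Their main theorem states that its decision version is strongly NP-complete. They reduce from Not-All-Equal 3-Satisfiability, using three families of agents, six actions per clause, and three parameters tied by three inequalities. They then adjust an optimal contract in several rounds until it encodes a truth assignment.

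In this paper we prove the same theorem with one action and one pair of agents for each vertex of a graph. A pair brings the principal at most $3$. Under any contract, the pairs that bring at most $2$ form a dominating set. This observation takes the place of all the adjustments.

\subsection{Our Contribution}
\begin{enumerate}
    \item We give a short proof of strong NP-completeness (Theorem~\ref{thm:hard}). The only outside result it uses is the NP-completeness of Dominating Set. Hardness holds even when all nonzero actions have reward $2$ and all costs lie in $\{0,1,2\}$, whereas the rewards in \cite{xiao} grow with the formula.
    \item Independently, we shorten the proof of the other theorem of \cite{xiao}, which assumes increasing differences (Theorem~\ref{thm:dp}). After the same initial sorting, the running time is $O(nm)$ in place of $O(n^2m)$.
\end{enumerate}
We do not revisit the model with real number actions in \cite{xiao}.

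\subsection{Other Related Works}
The problem is a form of unit-demand pricing with unlimited supply: regard reward minus cost as a value, and reward minus payment as a price. Chen, Chen and Yamashita \cite{ccy} use this substitution for a related model with unit supply. Through it, the simplest earlier route to the theorem that we know is the APX-hardness proof of Guruswami et al.\ \cite{ghkkkm} for envy-free pricing. They reduce from Vertex Cover, with a buyer of value $2$ for each vertex and a buyer of value $1$ for each edge. Guruganesh, Schneider and Wang \cite[Appendix B]{gsw} prove APX-hardness for contracts with hidden actions and private types. They reduce from Dominating Set, with one type per vertex that rewards dominating it and another that charges for selecting it.

Our construction takes the values $1$ and $2$ from \cite{ghkkkm} and the two agents per vertex from \cite{gsw}. What we add is the analysis. The usual analysis of the Vertex Cover reduction first moves all prices into $\{1,2\}$, then lowers prices until every edge buyer is served, and checks that neither step loses revenue. Only then do the cheap items form a cover. (For a single edge, pricing both items at $2$ is already optimal.) The proof in \cite{gsw} likewise puts an optimal contract into a normal form first. We select vertices by what their pairs bring the principal, and not by their payments, which removes both steps.

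Increasing differences is the single-crossing condition of screening theory. The use of adjacent incentive constraints in Section~\ref{sec:id} is standard there \cite{mussa,maskin}, and the objective that we maximize is the one derived in \cite{xiao}. G\"unl\"uk \cite{gunluk} gives a dynamic program for pricing under the closely related Monge property.

\section{Problem Description}
We use the model of \cite{xiao}. There are $n$ agents and $m$ actions. Action $j$ has a reward $\rho_j\ge0$ and costs agent $i$ an amount $c_{i,j}\ge0$. The principal chooses a payment profile $(t_1,\ldots,t_m)$ of nonnegative real numbers.\footnote{Allowing negative payments changes nothing. An action with a negative payment is never taken. After its payment is raised to $0$, it offers utility at most $0$, so each agent's previous choice is still a best response.} In addition there is a \emph{zero action}, with $\rho_0=c_{i,0}=t_0=0$.

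Action $j$ gives agent $i$ the \emph{utility} $t_j-c_{i,j}$, and an action of maximum utility is a \emph{best response}. Each agent takes a best response, with ties resolved in the principal's favor. If she takes action $j$, we say that she \emph{yields} $\rho_j-t_j$. The principal's \emph{payoff}, which he wants to maximize, is the sum of the yields.

Two facts follow at once, from the zero action and the tie-breaking rule respectively.
\begin{itemize}
    \item[(a)] If agent $i$ takes action $j$, then $t_j\ge c_{i,j}$, so she yields at most $\rho_j-c_{i,j}$.
    \item[(b)] If $j$ is a best response of an agent, then she yields at least $\rho_j-t_j$.
\end{itemize}

\begin{example}\label{ex:pair}
Take one action with reward $2$, and two agents with costs $0$ and $1$. Separate contracts would give a payoff of $2+1=3$. A common payment below $1$ loses the second agent, and a payment of at least $1$ leaves at most $1$ from each agent. Either way, the payoff is at most $2$.
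\end{example}

\section{Hardness}
As in \cite{xiao}, let MAC be the following decision problem: given rational rewards and costs and a rational target $r$, does some payment profile have payoff at least $r$? Our reduction places a copy of Example~\ref{ex:pair} at each vertex of a graph, and lets the second agent also work at neighboring vertices.

\begin{theorem}\label{thm:hard}
MAC is NP-complete in the strong sense. It remains so when every nonzero action has reward $2$ and every cost lies in $\{0,1,2\}$.
\end{theorem}

\begin{proof}
In a graph $G=(V,E)$, let $N[v]$ consist of $v$ and its neighbors. A set $D\subseteq V$ is \emph{dominating} if it meets $N[v]$ for every $v\in V$. Given $G$ and a positive integer $k\le|V|$, it is NP-complete to decide whether $G$ has a dominating set of size at most $k$ \cite[problem GT2]{gj}.

For each vertex $v$, create
\begin{itemize}
    \item an action $v$ with reward $2$;
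    \item an agent $A_v$, who has cost $0$ for action $v$;
    \item an agent $B_v$, who has cost $1$ for each action in $N[v]$.
\end{itemize}
All other costs of nonzero actions are $2$. The target is $r=3|V|-k$.

\medskip\noindent\emph{From a dominating set to a contract.}
Let $D$ be a dominating set with $|D|\le k$. Pay $1$ for the actions in $D$ and $0$ for the rest. Then no action of positive cost gives positive utility. Hence $v$ is a best response of $A_v$, and any action in $D\cap N[v]$ is a best response of $B_v$. By (b), the payoff is at least $\sum_{v}\bigl((2-t_v)+1\bigr)=3|V|-|D|\ge r$.

\medskip\noindent\emph{From a contract to a dominating set.}
Take any payment profile with payoff at least $r$, and let
\[
    D=\{v\in V:\ A_v\text{ and }B_v\text{ together yield at most }2\}.
\]
By (a), each $A_v$ yields at most $2$ and each $B_v$ at most $1$. So the payoff is at most $3|V|-|D|$, which gives $|D|\le k$.

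Now let $v\notin D$. Then $B_v$ has a positive yield, so by (a) she takes an action $u\in N[v]$, and $t_u\ge1$. Action $u$ offers $A_u$ utility at least $1$, so whichever action $A_u$ takes pays her at least $1$. Thus $A_u$ yields at most $1$, as does $B_u$, and so $u\in D$. Hence $D$ is dominating.

\medskip
The reduction takes polynomial time and uses only integers between $0$ and $3|V|$, so MAC is strongly NP-hard.

\medskip\noindent\emph{Membership in NP.}
Given any instance, clear denominators so that the data are integers. For a profile $t$, put $t'_j=\min\{\lfloor t_j\rfloor,\rho_j\}$. We check that no agent yields less under $t'$ than under $t$. All yields under $t'$ are nonnegative, so it suffices to consider an agent $i$ who takes an action $a$ with $t_a\le\rho_a$ under $t$. For every action $j$,
\[
    t'_a-c_{i,a}=\lfloor t_a-c_{i,a}\rfloor\ge\lfloor t_j-c_{i,j}\rfloor\ge t'_j-c_{i,j},
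\]
so by (b) she now yields at least $\rho_a-t'_a\ge\rho_a-t_a$. Therefore, if $t$ reaches the target, then $t'$ is a certificate of polynomial size, and its payoff can be computed in polynomial time.
\end{proof}

\section{Increasing Differences}\label{sec:id}
We turn to the tractable case identified in \cite{xiao}.

\begin{definition}
The costs obey \emph{increasing differences} if the agents and the nonzero actions can be numbered so that, whenever $i<i'$,
\[
    0<c_{i,1}-c_{i',1}<c_{i,2}-c_{i',2}<\cdots<c_{i,m}-c_{i',m}.
\]
An instance numbered in this way is called \emph{sorted}.
\end{definition}

As noted in \cite{xiao}, sorting takes $O(n\log n+m\log m)$ time. Order the agents by decreasing cost for any one nonzero action, and then, if $n\ge2$, order the actions by increasing $c_{1,j}-c_{2,j}$.

For a sorted instance and $i<n$, put $d_i(j)=c_{i,j}-c_{i+1,j}$. Then $d_i(0)=0$, and $d_i$ is strictly increasing on $\{0,\ldots,m\}$. For a sequence $0\le j_1\le\cdots\le j_n\le m$, define
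\[
    U_i=\sum_{k<i}d_k(j_k)
    \qquad\text{and}\qquad
    \Phi(j_1,\ldots,j_n)=\sum_{i=1}^n\bigl(\rho_{j_i}-c_{i,j_i}-U_i\bigr).
\]

\begin{lemma}\label{lem:phi}
In a sorted instance with increasing differences, the following hold.
\begin{enumerate}
    \item Under any payment profile, the actions $j_1,\ldots,j_n$ taken by the agents form a nondecreasing sequence, and the payoff is at most $\Phi(j_1,\ldots,j_n)$.
    \item For any nondecreasing sequence $j_1,\ldots,j_n$, the profile
    \begin{equation}\label{eq:pay}
        t_j=\min_{1\le i\le n}\,(c_{i,j}+U_i)
    \end{equation}
    has payoff at least $\Phi(j_1,\ldots,j_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, let $u_i$ be the utility of agent $i$. Neither of the agents $i$ and $i+1$ gains by taking the other's action, so
\[
    d_i(j_i)\le u_{i+1}-u_i\le d_i(j_{i+1}).
\]
Hence $j_i\le j_{i+1}$. Since $u_1\ge0$, summing the left inequalities gives $u_i\ge U_i$. Agent $i$ yields $\rho_{j_i}-c_{i,j_i}-u_i$, and the bound follows.

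For the second part, note that $U_i\ge U_1=0$, so \eqref{eq:pay} gives $t_j\ge0$ and $t_0=0$. Fix an agent $k$. By \eqref{eq:pay}, no action gives her utility more than $U_k$. When $i$ increases by one, $c_{i,j_k}+U_i$ changes by $d_i(j_i)-d_i(j_k)$, which is nonpositive for $i<k$ and nonnegative for $i\ge k$. So the minimum defining $t_{j_k}$ is attained at $i=k$, and $j_k$ gives her utility exactly $U_k$. By (b), she yields at least $\rho_{j_k}-c_{k,j_k}-U_k$.
\end{proof}

It remains to maximize $\Phi$ over nondecreasing sequences. With the convention $d_n=0$, we have $\Phi=\sum_i\phi(i,j_i)$, where
\[
    \phi(i,j)=\rho_j-c_{i,j}-(n-i)\,d_i(j).
\]
Let $F(i,j)$ be the maximum of $\sum_{k\le i}\phi(k,j_k)$ over $0\le j_1\le\cdots\le j_i\le j$. Then $F(0,j)=F(i,0)=0$. For $i,j\ge1$, either $j_i<j$ or $j_i=j$, so
\[
    F(i,j)=\max\bigl\{F(i,j-1),\ F(i-1,j)+\phi(i,j)\bigr\}.
\]
Filling this table, tracing an optimal sequence back from $F(n,m)$, and evaluating \eqref{eq:pay} take $O(nm)$ arithmetic operations and comparisons. By Lemma~\ref{lem:phi}, the resulting profile is optimal. This proves our second theorem.

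\begin{theorem}\label{thm:dp}
For a sorted instance with increasing differences, an optimal payment profile can be computed in $O(nm)$ time. If the instance is not yet sorted, an additional $O(n\log n+m\log m)$ time suffices.
\end{theorem}

\begin{thebibliography}{9}

\bibitem{xiao}
S.~Xiao, Z.~Wang, M.~Chen, P.~Tang, and X.~Yang.
Optimal common contract with heterogeneous agents.
arXiv preprint, November 2019. Also in \emph{Proceedings of the 34th AAAI Conference on Artificial Intelligence}, 2020.

\bibitem{ccy}
J.~Chen, C.~Chen, and T.~Yamashita.
Welfare in envy-free contracts: When agents have sparse interests.
arXiv:2611.11228, 2026.

\bibitem{ghkkkm}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
On profit-maximizing envy-free pricing.
In \emph{Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms}, 2005.

\bibitem{gsw}
G.~Guruganesh, J.~Schneider, and J.~Wang.
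Contracts under moral hazard and adverse selection.
arXiv:2010.06742, 2020.

\bibitem{mussa}
M.~Mussa and S.~Rosen.
Monopoly and product quality.
\emph{Journal of Economic Theory}, 18(2):301--317, 1978.

\bibitem{maskin}
E.~Maskin and J.~Riley.
Monopoly with incomplete information.
\emph{RAND Journal of Economics}, 15(2):171--196, 1984.

\bibitem{gunluk}
O.~G\"unl\"uk.
A pricing problem under Monge property.
IBM Research Report RC23823, 2005.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\end{thebibliography}

\end{document}
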